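\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\T}{\intercal}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Concentration of the selected model\\ along the Lasso path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The false selection rate reported for a point on the Lasso path is an average over repeated samples. The analyst, however, holds a single model, often chosen after inspecting the path. We show that the average describes that model for a broad class of fixed designs. Our main result is that the set of variables selected by the Lasso satisfies a Poincar\'e inequality and a modified logarithmic Sobolev inequality, much as if the variables had been selected independently. The inequalities hold for every design on which the Lasso is unique, every mean vector and every tuning parameter, with no restriction on $n$ or $p$. Their constants depend on the design only through the smallest eigenvalue of the Gram matrix of the selected variables. Under a lower bound on sparse eigenvalues, it follows that every Lipschitz summary of a selected model of size $k$ fluctuates by $O(\sqrt{k\log p})$, and this order is attained. The realized proportion of false selections is within $O(\log p/\sqrt{k})$ of its expectation, simultaneously along the path. As an application, the pseudo-variable estimator of Hu, Laber and Stefanski estimates the realized proportion without selection-consistent screening: on well-conditioned designs the screen may make $o(k/\log^2p)$ data-dependent mistakes, whereas order $k$ mistakes can make the estimator inconsistent.
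\end{abstract}

\section{Introduction}

The Lasso \citep{tib96} produces a path of candidate models, and an analyst choosing among them would like to know how many irrelevant variables each contains. Methods that address this question include variable addition \citep{wu07,bc15} and conditional resampling \citep{luo24}. \citet{hu18} proposed labeling every point on the path with a pseudo-variable estimate of its false selection rate (FSR), so that a domain expert can browse the labels and pick a model. They proved that the labels are asymptotically unbiased under a fixed design, provided that a preliminary screen recovers the true model exactly.

This use of the labels rests on a premise that unbiasedness does not supply. The FSR is the expectation of the false selection proportion (FSP) at a fixed tuning parameter. The expert needs the FSP of the realized model, at a tuning parameter chosen from the data. In multiple testing under dependence, the realized proportion and its expectation can be far apart \citep{fan12}. For the Lasso, the decision to select one variable depends on the decisions about all the others, and when $p\gg n$ all $p$ decisions are driven by the same $n$ errors.

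Existing results on this question either use a special design or concern only the size of the model. For independent Gaussian predictors and $p$ proportional to $n$, the FSP has a deterministic limit \citep{su17}. In the same proportional regime, \citet{mm21} and \citet{cmw23} prove concentration results for the Lasso and its sparsity, the latter for correlated Gaussian predictors. These arguments rely on the randomness of the design. For fixed designs, \citet{luo24} bound the variance of their FSR estimator when $p<n$ and the predictors form orthogonal blocks. The closest result to ours is that of \citet{bz21}, who show that the number of selected variables has variance $O\{k\log(ep/k)\}$, where $k$ is its mean, with no eigenvalue condition. Their proof uses the fact that this number is the divergence of a Lipschitz vector field. It does not cover general functions of the selected model, and it gives second moments rather than exponential tails.

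We prove two functional inequalities for the distribution of the selected model itself. They bound the variance and the entropy of an arbitrary function of the model by the effect of deleting one selected variable at a time. No condition is placed on the signal, and no irrepresentable or incoherence condition is needed. To our knowledge they are the first inequalities of this kind for the Lasso on a general design. From them we derive a bounded-differences inequality for the selected model, agreement of the FSP with the FSR uniformly along the path, and a finite-sample guarantee for pseudo-variables under inexact screening.

The proof uses the parametrization of the response by the Lasso coefficients and the subgradient \citep{zhou14}; see \citet{lee16} for the related polyhedral description of selection events. It also uses the martingale proof of the Gaussian logarithmic Sobolev inequality \citep{chl97}. The new step is an exact formula, at every noise level, for the gradient of the expected value of a function of the selected model. The formula involves only coefficients smaller than the noise level, and this makes its square integrable over all noise levels.

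Section \ref{sec:meth} sets out notation and states the results. Section \ref{sec:ex} gives three examples that mark their limits, and Section \ref{sec:conc} discusses open questions. All proofs are in Section \ref{sec:proofs}.

\section{Methods}\label{sec:meth}

\subsection{Setup and notation}

Let $\X\in\R^{n\times p}$ be a fixed design with columns $X_1,\ldots,X_p$, and let $\Y=\mu+\epsilon$, where $\mu\in\R^n$ is arbitrary and $\epsilon\sim\mathrm{Normal}(0,I_n)$. We assume $\|X_j\|\le1$, where $\|\cdot\|$ is the Euclidean norm. These normalizations only fix the units of the tuning parameter, and no procedure below uses the error variance. For a random design independent of $\epsilon$, the results apply conditionally on $\X$. For $\lambda>0$ define
\[
\hb(\lambda)=\arg\min_{b\in\R^p}\Big\{\tfrac12\|\Y-\X b\|^2+\lambda\|b\|_1\Big\},
\qquad \hA(\lambda)=\{j:\hb_j(\lambda)\ne0\}.
\]
We assume throughout that the minimizer is unique for every response vector and every $\lambda>0$. This holds if the columns are in general position, and hence almost surely if $\X$ is drawn from a density \citep{tib13}. Uniqueness implies that the selected columns are linearly independent.

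Fix a set $A_0\subseteq\{1,\ldots,p\}$ of important variables. In the linear model $\mu=\X\beta_0$ it is the support of $\beta_0$, but any fixed set is allowed. For a model $S\subseteq\{1,\ldots,p\}$, put
\[
U(S)=|S\setminus A_0|,\qquad f(S)=\frac{U(S)}{\max(|S|,1)},\qquad p_n(\lambda)=E f\{\hA(\lambda)\}.
\]
Thus $f\{\hA(\lambda)\}$ is the FSP and $p_n(\lambda)$ is the FSR.

Write $\phi(S)$ for the smallest eigenvalue of $\X_S^\T\X_S$, with $\phi(\emptyset)=1$. For an integer $K\le p$, let $\phi_K$ and $\kappa_K$ be the smallest and largest eigenvalues of $\X_S^\T\X_S$ over $1\le|S|\le K$. Always $\phi_K\le1$ and $\kappa_K\le K$. For a real function $F$ of models and $j\in S$, let
\[
D_jF(S)=F(S)-F(S\setminus\{j\}).
\]
We call $F$ \emph{Lipschitz} if $|D_jF(S)|\le1$ for all $S$ and $j\in S$. For a positive random variable $G$, $\Ent G=E(G\log G)-EG\log EG$. The letter $C$ denotes an absolute constant whose value may change.

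\subsection{Fluctuations of the selected model}

Fix $\lambda$, suppress it from the notation, and let $\xi_j=X_j^\T\epsilon$. Define
\begin{equation}\label{eq:form}
\mathcal{D}F=\frac{1}{\phi(\hA)}\sum_{j:\,0<|\hb_j|<1}(8+3\xi_j^2)\,\{D_jF(\hA)\}^2 .
\end{equation}

\begin{theorem}\label{thm:main}
For every $\X$, $\mu$ and $\lambda$ as above, and every function $F$ of models,
\begin{equation}\label{eq:poincare}
\Var F(\hA)\le E(\mathcal{D}F).
\end{equation}
If $F$ is positive, then also
\begin{equation}\label{eq:lsi}
\Ent F(\hA)\le\frac12\,E\bigg\{\frac{\mathcal{D}F}{F(\hA)}\bigg\}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:poincare} is an analog of the Efron--Stein inequality. Inequality \eqref{eq:lsi} is an analog of the modified logarithmic Sobolev inequalities of \citet{bl98} for Bernoulli and Poisson measures. The dependence among selections costs two factors: the weight $8+3\xi_j^2$, which is $O_P(\log p)$ uniformly in $j$, and the observable quantity $1/\phi(\hA)$. A first consequence is that false selections have binomial-type variance, up to these factors.

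\begin{corollary}\label{cor:var}
Let $v(S)=4f(S)\{1-f(S)\}/|S|$ if $|S|\ge2$, and $v(S)=f(S)$ otherwise. Then
\[
\Var f(\hA)\le E\big\{(8+3\|\X^\T\epsilon\|_\infty^2)\,v(\hA)/\phi(\hA)\big\}.
\]
If $\phi(\hA)\ge\phi>0$ almost surely and $\bar u=EU(\hA)>0$, then $\Var U(\hA)\le13\,\phi^{-1}\bar u\log(ep/\bar u)$.
\end{corollary}

When $p>n$, the Lasso may select a very large and nearly singular model with small probability. The next result involves only models of size at most $K$. For $\phi_K>0$ and $x>0$, define
\[
\rho(K,x)=23\bigg[\frac{x\{K\log(ep/K)+\kappa_Kx\}}{\phi_K}\bigg]^{1/2}.
\]

\begin{theorem}\label{thm:tail}
Suppose that $P(|\hA|\le K/4)\ge1/2$, that $x\ge3$, and that $\rho(K,x)\le K/8$. Then for every Lipschitz $F$ and every median $M_F$ of $F(\hA)$,
\[
P\big\{|F(\hA)-M_F|>2\rho(K,x)\big\}\le4e^{-x}.
\]
\end{theorem}

The theorem covers the numbers of false and true selections. It also covers nonlinear summaries, such as the number of groups in a partition that contain a selected variable, or the Hamming distance from $\hA$ to any family of models. The last choice shows that the Lasso cannot split its probability between two distant clusters of models. Section \ref{sec:log} shows that the leading term of $\rho$ has the right order in $K$ and $p$.

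We now let $\lambda$ vary. Put $\eta(k,x)=\rho(4k,x)/k$.

\begin{theorem}\label{thm:path}
Let $8\le K\le p$, $\phi_K>0$, $\bar\lambda\ge1$ and $x\ge\log(ep\bar\lambda/\phi_K)$. With probability at least $1-Ce^{-x}$,
\[
\big|f\{\hA(\lambda)\}-p_n(\lambda)\big|\le C\,\eta\{|\hA(\lambda)|,x\}
\]
simultaneously for all $\lambda\in(0,\bar\lambda]$ such that $1\le|\hA(\lambda)|\le K/8$.
\end{theorem}

The bound depends on the observed model size and not on $\mu$. Because $\kappa_{4k}\le4k$, we have $\eta(k,x)\le Cx/\sqrt{k\phi_K}$ in the range of the theorem. Hence, if $\phi_K$ is bounded below and $\bar\lambda$ is at most polynomial in $p$, then with high probability
\[
\big|f\{\hA(\lambda)\}-p_n(\lambda)\big|=O\big\{\log p\big/|\hA(\lambda)|^{1/2}\big\}
\]
throughout this part of the path, however $\lambda$ is chosen. No upper eigenvalue bound is needed, so designs with strong common factors are included. Some lower bound is needed; see Section \ref{sec:eig}.

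The results do not depend on exact normality. The following extension allows heteroscedastic and skewed errors.

\begin{proposition}\label{prop:noise}
Suppose that $\epsilon_i=T_i(z_i)$, where the $z_i$ are independent standard normal and each $T_i$ is twice continuously differentiable with $1/L\le T_i'\le L$ and $|T_i''|\le L$. Let $\psi_i$ be minus the logarithmic derivative of the density of $\epsilon_i$, and redefine $\xi_j=\sum_i\X_{ij}\psi_i(\epsilon_i)$. Then Theorem \ref{thm:main} holds with its right sides multiplied by a constant depending only on $L$. If each $\psi_i$ is also $L$-Lipschitz, then Theorems \ref{thm:tail} and \ref{thm:path} hold with $23$ and $C$ replaced by constants depending only on $L$.
\end{proposition}

\subsection{Estimating the realized proportion with pseudo-variables}

The estimator of \citet{hu18} begins with a screened set $\hA_0$. Each unscreened column keeps its projection on the span of the screened columns, and the residual parts are given a uniformly random orientation that preserves their inner products. Equivalently, let $P_A$ be the projection on the span of $\X_A$, and let $O_A$ be Haar distributed on the orthogonal matrices that fix this span pointwise, independently of the data and the screen. The new design is $O_{\hA_0}\X$. If $\hA^{\mathrm{new}}(\lambda)$ is the model that the Lasso selects from this design and $\Y$, then
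\[
\widehat p_n(\lambda)=\frac{|\hA^{\mathrm{new}}(\lambda)\setminus\hA_0|}{\max\{|\hA^{\mathrm{new}}(\lambda)|,1\}} .
\]
We study this basic estimator, without the optional permuted copies of the screened variables. The screen may depend on the data in any way. For an integer $m\ge0$ and a number $d\ge0$, define the event
\[
\mathcal{S}_{m,d}=\big\{|\hA_0\mathbin{\triangle}A_0|\le m,\ \|(I-P_{\hA_0})\mu\|\le d\big\}.
\]

\begin{theorem}\label{thm:pseudo}
Assume normal errors and the conditions of Theorem \ref{thm:path}. With probability at least $P(\mathcal{S}_{m,d})-Ce^{-x}$,
\[
|\widehat p_n(\lambda)-p_n(\lambda)|\le\frac{m}{k}+C\,\eta\{k,\ x+m\log(ep)+d^2\},\qquad k=|\hA^{\mathrm{new}}(\lambda)|,
\]
simultaneously for all $\lambda\in(0,\bar\lambda]$ such that $1\le k\le K/8$.
\end{theorem}

Suppose that $1/\phi_K$ and $\kappa_K$ are bounded and that $\bar\lambda$ is polynomial in $p$. Theorems \ref{thm:path} and \ref{thm:pseudo} then give, on $\mathcal{S}_{m,d}$ and outside an event of vanishing probability,
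\[
\big|\widehat p_n(\lambda)-f\{\hA(\lambda)\}\big|
=O\Bigg(\sqrt{\frac{(m+1)\log^2p+d^2\log p}{k}}\Bigg)
\]
wherever both fitted models have size between $k$ and $K/8$. In the linear model, $d=0$ if the screen omits no important variable, and $d^2=O(m\log p)$ if $m\le K$ and the omitted coefficients are $O(\sqrt{\log p})$. In either case the error vanishes when $m+1=o(k/\log^2p)$.

Thus exact screening is unnecessary, a single draw of pseudo-variables suffices, and the estimate tracks the realized proportion. In particular, any data-dependent $\widehat\lambda$ in this range with $\widehat p_n(\widehat\lambda)\le\alpha$ gives a model whose FSP is at most $\alpha+o_P(1)$, provided $P(\mathcal{S}_{m,d})\to1$. An average over $B$ draws is covered by a union bound.

\section{Illustrative examples}\label{sec:ex}

In the first two examples the columns should be divided by a common constant to satisfy $\|X_j\|\le1$. This only reparametrizes the path, so we work with the unscaled columns. Let $\bar\Phi$ denote the standard normal upper tail.

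\subsection{The logarithmic factor is attained}\label{sec:log}

Let $e_0,\ldots,e_p$ be the standard basis of $\R^{p+1}$, let $k=\lfloor\sqrt p\rfloor$ and $\gamma=k^{-1/2}$, and take $X_j=e_j+\gamma e_0$, $\mu=ae_0$ and $\lambda=p$. After division of the columns by $\sqrt2$, we have $\phi_{8k}\ge1/2$ and $\kappa_{8k}\le9/2$. Define
\[
N(t)=\#\{j\ge1:\epsilon_j>t\},\qquad H(t)=t-k^{-1}\sum_{j\ge1}(\epsilon_j-t)_+ .
\]
Let $\theta$ solve $p\bar\Phi(\theta)=k$, so that $\theta^2\sim\log p$, and choose $a$ such that $\lambda-\gamma a=EH(\theta)$. Since $H'=1+N/k\ge1$, there is a unique $\Theta$ with $H(\Theta)=EH(\theta)-\gamma\epsilon_0$. The optimality conditions give $\hb_j=(\epsilon_j-\Theta)_+$ whenever $\min_j\epsilon_j\ge\Theta-2\lambda$.

We have $\Var H(\theta)\le2/(k\theta^2)=o(\gamma^2)$. Hence $\Theta-\theta=O_P(\gamma)$, and $|\hA|=N(\Theta)$ with probability tending to one. On any window $|t-\theta|\le M\gamma$, Doob's inequality for the martingale $N(t)/\bar\Phi(t)$ gives, uniformly in $t$,
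\[
N(t)=k-\{1+o(1)\}k\theta(t-\theta)+O_P(\sqrt k).
\]
So $H'=2+o_P(1)$ on the window, and $\Theta-\theta=-\gamma\epsilon_0/2+o_P(\gamma)$. Therefore
\[
\frac{|\hA|-k}{\sqrt{k\log p}}\longrightarrow\mathrm{Normal}(0,1/4)\quad\text{in distribution}.
\]
The order in Theorem \ref{thm:tail} is thus attained on a well-conditioned design.

\subsection{An eigenvalue condition is needed}\label{sec:eig}

Let $e_0,e_1,\ldots,e_k,e_1',\ldots,e_k'$ be orthonormal. Take the $2k$ linearly independent columns $X_j^\pm=e_j\pm\delta(e_0+\delta e_j')$, with $\mu=k\sum_jX_j^+$ and $\lambda=1$. The important variables are the $X_j^+$. Write $\epsilon_j=e_j^\T\epsilon$, and fix an error vector with $\epsilon_0\ne0$ and $\min_{j\ge1}\epsilon_j>1-k$.

As $\delta\to0$, the fitted vector converges to the fit at $\delta=0$, which is $\sum_{j\ge1}(k+\epsilon_j-1)e_j$. Let $r$ be the residual. For small $\delta$, every pair has a selected member, every $r^\T X_j^\pm$ is close to $1$, and
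\[
r^\T(X_j^+-X_j^-)=2\delta\{\epsilon_0+o(1)\}.
\]
Only the larger of the two inner products can equal $\lambda$. So the Lasso selects exactly the $X_j^+$ if $\epsilon_0>0$, and exactly the $X_j^-$ if $\epsilon_0<0$. If $k\to\infty$ and $\delta\to0$ fast enough, the FSR tends to $1/2$, while the FSP is $0$ or $1$ with probability tending to one.

\subsection{Retaining every important variable is not enough}

Let $\X=I_p$, let $s=\lfloor\sqrt p\rfloor$ coefficients equal $p$ and the rest equal zero, and let $\lambda$ solve $2p\bar\Phi(\lambda)=s$. With probability tending to one, all important variables are selected. The number of false selections is binomial with mean $s\{1+o(1)\}$. Hence the FSP tends to $1/2$ with fluctuations of order $s^{-1/2}$, so the power of the model size in Theorem \ref{thm:path} cannot be improved.

Now use $\hA_0=\hA(\lambda)$ as the screen. The model $\hA^{\mathrm{new}}(\lambda)$ is obtained by thresholding $O_{\hA_0}^\T\Y$. This vector agrees with $\Y$ on $\hA_0$. Its other coordinates are independent standard normals multiplied by a common factor $1+O_P(p^{-1/2}\log p)$. So $s\{1+o_P(1)\}$ pseudo-variables are selected, along with all $2s\{1+o_P(1)\}$ screened variables, and $\widehat p_n(\lambda)\to1/3$ in probability. The estimator understates the FSP although $d=0$. The number of screening mistakes allowed by Theorem \ref{thm:pseudo} is therefore optimal up to logarithmic factors.

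\section{Conclusion}\label{sec:conc}

On a fixed design whose sparse eigenvalues are bounded below, the model selected by the Lasso concentrates like a set of independent selections, up to a logarithmic factor that cannot be removed. For large models this justifies reading an FSR label as a statement about the model in hand, even when that model is chosen interactively. It also shows how much screening error the pseudo-variable method can absorb.

The constants have not been optimized, and the bounds are not intended as numerical error bars in small samples. We do not know the best power of $1/\phi$. Our argument uses a smooth error density, so it does not cover the logistic and proportional hazards models that \citet{hu18} examined by simulation.

\begin{thebibliography}{99}\small
\bibitem[Barber and Cand\`es(2015)]{bc15} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
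\bibitem[Bellec and Zhang(2021)]{bz21} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.
\bibitem[Bobkov and Ledoux(1998)]{bl98} Bobkov, S. G. and Ledoux, M. (1998). On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J. Funct. Anal.} 156, 347--365.
\bibitem[Boucheron et al.(2013)]{blm13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Capitaine et al.(1997)]{chl97} Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. \emph{Electron. Commun. Probab.} 2, 71--81.
\bibitem[Celentano et al.(2023)]{cmw23} Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51, 2194--2220.
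\bibitem[Fan et al.(2012)]{fan12} Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.
\bibitem[Hu et al.(2018)]{hu18} Hu, W., Laber, E. and Stefanski, L. (2018). Variable selection using pseudo-variables. arXiv:1804.01201.
\bibitem[Lee et al.(2016)]{lee16} Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.
\bibitem[Luo et al.(2024)]{luo24} Luo, Y., Fithian, W. and Lei, L. (2024). Estimating the false discovery rate of variable selection. arXiv:2408.07231.
\bibitem[Miolane and Montanari(2021)]{mm21} Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2313--2335.
\bibitem[Su et al.(2017)]{su17} Su, W., Bogdan, M. and Cand\`es, E. (2017). False discoveries occur early on the Lasso path. \emph{Ann. Statist.} 45, 2133--2150.
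\bibitem[Talagrand(1996)]{tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem[Tibshirani(1996)]{tib96} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58, 267--288.
\bibitem[Tibshirani(2013)]{tib13} Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7, 1456--1490.
\bibitem[Wu et al.(2007)]{wu07} Wu, Y., Boos, D. D. and Stefanski, L. A. (2007). Controlling variable selection by the addition of pseudovariables. \emph{J. Amer. Statist. Assoc.} 102, 235--243.
\bibitem[Zhou(2014)]{zhou14} Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.} 109, 1495--1516.
\end{thebibliography}

\section{Proof and Technical Details}\label{sec:proofs}

\subsection{A gradient formula}

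Fix $\lambda$, and write $\hb(y)$ and $\hA(y)$ for the solution and its support at response $y$. Partition $\R^n$ into finitely many \emph{cells} according to the sign vector of $\hb(y)$. On a cell $\mathcal{C}$ with support $S$, put $v_j=\mathrm{sign}(\hb_j)X_j$ and $b_j=|\hb_j|$ for $j\in S$, and let $V$ have columns $v_j$. By the optimality conditions,
\begin{equation}\label{eq:cell}
\mathcal{C}=\{r+Vb:\ r\in\mathcal{R},\ b\in(0,\infty)^S\},\qquad
\mathcal{R}=\{r:\|\X^\T r\|_\infty\le\lambda,\ V^\T r=\lambda\one\}.
\end{equation}
The map $(r,b)\mapsto r+Vb$ is an affine bijection from $\{r:V^\T r=\lambda\one\}\times\R^S$ onto $\R^n$. In these coordinates the cell is a product set, so one coefficient can vary while the others, the residual and the selected model stay fixed.

On $\mathcal{C}$ we have $b=(V^\T V)^{-1}(V^\T y-\lambda\one)$. The gradients $a_j=\nabla b_j$ are the columns of $V(V^\T V)^{-1}$. Their Gram matrix is $(V^\T V)^{-1}$, so for any numbers $\alpha_j$,
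\begin{equation}\label{eq:dual}
\Big\|\sum_{j\in S}\alpha_ja_j\Big\|^2\le\frac1{\phi(S)}\sum_{j\in S}\alpha_j^2 .
\end{equation}
The map $\hb$ is continuous, because the minimizer is unique and locally bounded. It is affine on each of finitely many convex cells, and is therefore Lipschitz in $y$. Below, $v_j$, $a_j$ and $b_j$ refer to the cell that contains $y$.

\begin{lemma}\label{lem:grad}
Let $c\in\R^n$, $\sigma>0$, $Z\sim\mathrm{Normal}(0,I_n)$ and $y=c+\sigma Z$. Put $u_\sigma(c)=EF\{\hA(y)\}$. Then
\[
\nabla u_\sigma(c)=E\sum_{j\in\hA(y)}D_jF\{\hA(y)\}\,w_j\,a_j,
\qquad
w_j=\frac{\one(b_j<\sigma)}{\sigma}\Big\{1+\Big(1-\frac{b_j}{\sigma}\Big)v_j^\T Z\Big\}.
\]
\end{lemma}

\begin{proof}
Fix a cell $\mathcal{C}$ with support $S$, and fix $j\in S$. Let $q_{\mathcal{C},j}$ be the density of the measure $P(y\in\mathcal{C},\,b_j\in\cdot\,)$. By \eqref{eq:cell}, it is a constant times the integral of the normal density at $r+Vb$ over $r\in\mathcal{R}$ and over the coordinates of $b$ other than $b_j$. The domain of integration does not depend on $b_j$. So $q_{\mathcal{C},j}$ is continuously differentiable on $[0,\infty)$, and its derivative is obtained by inserting the factor $-v_j^\T(y-c)/\sigma^2$. For absolutely continuous $g$ with compact support in $[0,\infty)$, integration by parts gives
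\begin{equation}\label{eq:ibp}
g(0)\,q_{\mathcal{C},j}(0)=E\big[\one(y\in\mathcal{C})\{g(b_j)v_j^\T Z/\sigma-g'(b_j)\}\big].
\end{equation}

Let $\bar F$ be the multilinear extension of $F$ from $\{0,1\}^p$ to $[0,1]^p$. For $\tau>0$, let $F_\tau(y)$ be its value at the point with coordinates $\min\{1,|\hb_j(y)|/\tau\}$. Each $F_\tau$ is Lipschitz in $y$, and $F_\tau(y)\to F\{\hA(y)\}$ boundedly as $\tau\to0$. Hence
\[
E\nabla F_\tau(y)=\sigma^{-1}E\{ZF_\tau(y)\}\longrightarrow\sigma^{-1}E[ZF\{\hA(y)\}]=\nabla u_\sigma(c).
\]
Almost everywhere on $\mathcal{C}$,
\[
\nabla F_\tau=\tau^{-1}\sum_{j\in S}\one(b_j<\tau)\,\partial_j\bar F\,a_j .
\]
If $j$ is the only member of $S$ with $b_j<\tau$, then $\partial_j\bar F=D_jF(S)$. The event that two members of $S$ have coefficients below $\tau$ has probability $O(\tau^2)$, since the $a_j$ are linearly independent. It therefore contributes $O(\tau)$ to $E\nabla F_\tau(y)$. Also $\tau^{-1}P(y\in\mathcal{C},\,b_j<\tau)\to q_{\mathcal{C},j}(0)$. Thus
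\[
\nabla u_\sigma(c)=\sum_{\mathcal{C}}\sum_{j\in S}D_jF(S)\,q_{\mathcal{C},j}(0)\,a_j .
\]
Now apply \eqref{eq:ibp} with $g(b)=(1-b/\sigma)_+$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:var}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $B_t$ be a standard Brownian motion in $\R^n$ with $B_1=\epsilon$. For $t<1$, set $\sigma=\sqrt{1-t}$ and $Z=(B_1-B_t)/\sigma$, so that $\Y=(\mu+B_t)+\sigma Z$. The bounded martingale
\[
M_t=E\{F(\hA)\mid B_t\}=u_\sigma(\mu+B_t)
\]
converges to $F(\hA)$ as $t\to1$. It satisfies $dM_t=J_t^\T dB_t$, where $J_t=\nabla u_\sigma(\mu+B_t)$. By It\^o's formula,
\begin{equation}\label{eq:ito}
\Var F(\hA)=\int_0^1E\|J_t\|^2\,dt,\qquad
\Ent F(\hA)=\frac12\int_0^1E\frac{\|J_t\|^2}{M_t}\,dt .
\end{equation}
In the second identity $F$ is positive, and it is bounded away from zero because it takes finitely many values.

By Lemma \ref{lem:grad}, $J_t=E(W_t\mid B_t)$, where $W_t=\sum_{j\in\hA}D_jF(\hA)w_ja_j$. The conditional Cauchy--Schwarz inequality and \eqref{eq:dual} give
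\begin{equation}\label{eq:cs}
\begin{gathered}
\|J_t\|^2\le E(\|W_t\|^2\mid B_t),\qquad
\frac{\|J_t\|^2}{M_t}\le E\bigg\{\frac{\|W_t\|^2}{F(\hA)}\,\bigg|\,B_t\bigg\},\\
\|W_t\|^2\le\frac1{\phi(\hA)}\sum_{j\in\hA}\{D_jF(\hA)\}^2w_j^2 .
\end{gathered}
\end{equation}
The quantities $\phi(\hA)$, $D_jF(\hA)$ and $F(\hA)$ are constant on cells. Both assertions therefore follow from \eqref{eq:ito} and \eqref{eq:cs} once we show that, for each cell $\mathcal{C}$ and each $j$ in its support,
\begin{equation}\label{eq:key}
\int_0^1E\{\one(\Y\in\mathcal{C})\,w_j^2\}\,dt\le E\{\one(\Y\in\mathcal{C},\,b_j<1)(8+3\xi_j^2)\}.
\end{equation}

Given $\epsilon$, the vector $Z$ is normal with mean $\sigma\epsilon$ and covariance $(1-\sigma^2)I_n$. Since $\|v_j\|\le1$ and $|v_j^\T\epsilon|=|\xi_j|$,
\[
E(w_j^2\mid\epsilon)\le\frac{\one(b_j<\sigma)}{\sigma^2}\{(1+\sigma|\xi_j|)^2+1\}
\le\frac{\one(b_j<\sigma)}{\sigma^2}(3+2\sigma^2\xi_j^2).
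\]
Changing variables from $t$ to $\sigma$, with $|dt|=2\sigma\,d\sigma$, gives
\[
\int_0^1E(w_j^2\mid\epsilon)\,dt\le\one(b_j<1)\{6\log(1/b_j)+2\xi_j^2\}.
\]
To remove the logarithm, apply \eqref{eq:ibp} with $c=\mu$, $\sigma=1$ and $g(b)=b\log(1/b)\one(b<1)$. Here $g(0)=0$, $0\le g\le1/e$, and $g'(b)=\log(1/b)-1$ on $(0,1)$. Hence
\[
E\{\one(\Y\in\mathcal{C},\,b_j<1)\log(1/b_j)\}\le E\{\one(\Y\in\mathcal{C},\,b_j<1)(1+|\xi_j|/e)\}.
\]
Since $6+6|\xi|/e+2\xi^2\le8+3\xi^2$ for all real $\xi$, this proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
Let $k=|S|\ge2$. Then $D_jf(S)=\{1-f(S)\}/(k-1)$ for $j\notin A_0$, and $D_jf(S)=-f(S)/(k-1)$ for $j\in A_0$. The sum of squares is $kf(S)\{1-f(S)\}/(k-1)^2\le v(S)$. For $k\le1$ it equals $f(S)$. The first claim follows from \eqref{eq:poincare}.

For the second, note that $D_jU(S)=\one(j\notin A_0)$ and $E\exp(\xi_j^2/4)\le\sqrt2$. Apply Jensen's inequality to the probability measure on pairs $(j,\epsilon)$ with weight $\one(j\in\hA\setminus A_0)/\bar u$. This gives
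\[
E\sum_{j\in\hA\setminus A_0}\xi_j^2\le4\bar u\log(\sqrt2p/\bar u).
\]
Finally, $8+12\log(\sqrt2p/\bar u)\le13\log(ep/\bar u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

\begin{lemma}\label{lem:local}
Suppose that $\phi_K>0$ and that $F$ is Lipschitz and constant on $\{S:|S|\ge K\}$. Then for all $\mu$, $\lambda$ and $x>0$,
\[
P\{|F(\hA)-EF(\hA)|>\rho(K,x)\}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\ell=\log(ep/K)$ and $\Gamma=\max_{|S|\le K}\|\X_S^\T\epsilon\|$. As a function of $\epsilon$, $\Gamma$ has Lipschitz constant $\sqrt{\kappa_K}$. By convexity, $\exp\{\Gamma^2/(4K)\}\le K^{-1}\sum_{j=1}^p\exp(\xi_j^2/4)$, so $E\Gamma^2\le4K\ell$.

Let $0<\theta\le\theta_0=\{\phi_K/(48\kappa_K)\}^{1/2}$, and note that $\theta_0<1$. Put $G=e^{\theta F}$. Let $\nu$ be the law with density $G(\hA)/EG(\hA)$ with respect to that of $\epsilon$, and let $\mathcal{H}=\Ent G(\hA)/EG(\hA)$ be its relative entropy. We have $|D_jG(S)|\le2\theta G(S)$, and $D_jG(S)=0$ if $|S|>K$. So \eqref{eq:lsi} gives
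\[
\mathcal{H}\le\frac{2\theta^2}{\phi_K}(8K+3E_\nu\Gamma^2).
\]
By the transportation inequality of \citet{tal96}, $\nu$ can be coupled with the standard normal law so that the mean squared distance is at most $2\mathcal{H}$. Hence $E_\nu\Gamma^2\le2E\Gamma^2+4\kappa_K\mathcal{H}$, and
\[
\mathcal{H}\le\frac{2\theta^2}{\phi_K}(32K\ell+12\kappa_K\mathcal{H})\le\frac{64\theta^2K\ell}{\phi_K}+\frac{\mathcal{H}}2 .
\]
Thus $\mathcal{H}\le\omega\theta^2$, where $\omega=128K\ell/\phi_K$.

We finish with Herbst's argument \citep[Chapter 5]{blm13}. The derivative of $\theta^{-1}\log Ee^{\theta F(\hA)}$ is $\mathcal{H}/\theta^2$. Therefore $\log E\exp[\theta\{F(\hA)-EF(\hA)\}]\le\omega\theta^2$ for $0<\theta\le\theta_0$. Take $\theta=\min\{(x/\omega)^{1/2},\theta_0\}$. By Markov's inequality, $F(\hA)-EF(\hA)\le2x/\theta\le\rho(K,x)$ with probability at least $1-e^{-x}$. The same argument applies to $-F$.
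\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Write $\rho=\rho(K,x)$. By Lemma \ref{lem:local}, $\min(|\hA|,K)$ lies within $\rho$ of its mean on an event of probability at least $1-2e^{-x}>1/2$. This event meets $\{|\hA|\le K/4\}$, so on it $|\hA|\le K/4+2\rho\le K/2$.

We may assume $F(\emptyset)=0$, so that $|F(S)|\le|S|$. Let $\widetilde F(S)$ be $F(S)$ truncated to the interval $[-(K-|S|)_+,(K-|S|)_+]$. Then $\widetilde F$ is Lipschitz, vanishes for $|S|\ge K$, and equals $F$ for $|S|\le K/2$. Applying Lemma \ref{lem:local} to $\widetilde F$ shows that $|F(\hA)-E\widetilde F(\hA)|\le\rho$ with probability at least $1-4e^{-x}>1/2$. Every median of $F(\hA)$ is then within $\rho$ of $E\widetilde F(\hA)$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}

The selected model is discontinuous in $\lambda$, so we first show that it changes by at most one variable within each interval of a fine grid. Write $\phi=\phi_K$, $\tau=e^{-4x}$ and $h=\tau\phi/(2\sqrt p)$. Partition $(0,\bar\lambda]$ into $N\le3\bar\lambda\sqrt p/(\tau\phi)\le3e^{5x}$ intervals of length at most $h$.

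\begin{lemma}\label{lem:grid}
With probability at least $1-Ce^{-x}$, the following holds. Whenever $\lambda$ and $\lambda'$ lie in the same interval and $|\hA(\lambda)|\le K/4$, we have $|\hA(\lambda)\mathbin{\triangle}\hA(\lambda')|\le1$.
\end{lemma}

\begin{proof}
Let $b$ and $b'$ be Lasso solutions at $(y,\lambda)$ and $(y',\lambda')$, where $|\lambda-\lambda'|\le h$, and let $r$ and $r'$ be their residuals. Since $r^\T\X b=\lambda\|b\|_1$ and $r^\T\X b'\le\lambda\|b'\|_1$, and symmetrically for $r'$,
\begin{equation}\label{eq:mono}
(r-r')^\T\X(b-b')\ge(\lambda-\lambda')(\|b\|_1-\|b'\|_1)\ge-\tfrac12\tau\phi\|b-b'\| .
\end{equation}
Call $j$ \emph{critical} at $(y,\lambda)$ if $|b_j|\le\tau$ and $|X_j^\T r|\ge\lambda-\tau$.

\emph{Step 1: it suffices to rule out two critical variables.} Suppose that $|\hA(\lambda)|\le K/4$ and that at most one variable is critical at $(\Y,\lambda)$. Let $Q$ consist of the selected and critical variables, so that $|Q|\le K$. Let $b'$ solve the Lasso restricted to $Q$ at $(\Y,\lambda')$. Inequality \eqref{eq:mono} applies to the restricted problem, with $r-r'=-\X(b-b')$. It gives
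\[
\phi\|b-b'\|^2\le\|r-r'\|^2\le\tfrac12\tau\phi\|b-b'\| .
\]
So $\|b-b'\|\le\tau/2$ and $\|r-r'\|\le\tau/2$. For $j\notin Q$ we get $|X_j^\T r'|<\lambda-\tau/2\le\lambda'$, and hence $b'$ solves the unrestricted problem. A selected variable that is not critical has $|b_j|>\tau$ and remains selected. Only the critical variable can change its status.

\emph{Step 2: two critical variables are unlikely.} Fix an interval, a pair of variables $J$, and signs $s_j$ for $j\in J$. Let $\mathcal{B}$ be the set of $y$ for which some $\lambda$ in the interval gives a solution with at most $K/4$ nonzero entries and with
\[
|b_j|\le\tau,\qquad s_jX_j^\T r\in[\lambda-\tau,\lambda]\qquad(j\in J).
\]
This set is semialgebraic and hence measurable. Take $y,y'\in\mathcal{B}$, with corresponding $\lambda$ and $\lambda'$, such that $y-y'=\X u$ for some $u$ supported on $J$. Put $\Delta=b-b'$ and $R=\|r-r'\|$. Then $r-r'=\X(u-\Delta)$, and $u-\Delta$ has at most $K/2+2\le K$ nonzero entries. So $\|u-\Delta\|\le R/\sqrt\phi$, which implies
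\begin{equation}\label{eq:two}
\|\Delta\|\le\|u\|+R/\sqrt\phi,\qquad\|u\|\le2\sqrt2\,\tau+R/\sqrt\phi .
\end{equation}
For $j\in J$ we have $|X_j^\T(r-r')|\le\tau+h\le3\tau/2$. By \eqref{eq:mono} and \eqref{eq:two},
\[
R^2=(r-r')^\T\X u-(r-r')^\T\X\Delta\le\tfrac32\sqrt2\,\tau\|u\|+\tfrac12\tau\phi\|\Delta\|\le3\tau\|u\|+\tfrac12\tau R .
\]
Hence $R^2\le6\tau\|u\|+\tau^2/4$. If $\|u\|\ge20\tau/\phi$, then $R/\sqrt\phi\le0.6\|u\|$ and $2\sqrt2\,\tau\le0.2\|u\|$, contradicting \eqref{eq:two}. Therefore $\|y-y'\|\le\sqrt2\|u\|\le20\sqrt2\,\tau/\phi$.

Every section of $\mathcal{B}$ parallel to the plane spanned by $\X_J$ thus lies in a disc of this radius. The conditional density of $\Y$ on such a plane is at most $1/(2\pi)$, so $P(\Y\in\mathcal{B})\le400\tau^2/\phi^2$. Summing over intervals, pairs and signs gives at most
\[
800Np^2\tau^2/\phi^2\le C\bar\lambda p^{5/2}\tau/\phi^3\le Ce^{-x}.\qedhere
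\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Choose a point $\lambda_i$ in each interval. For integers $1\le k\le K/8$, define
\[
R_k(S)=\min(|S|,4k),\qquad U_k(S)=\min\{U(S),(4k-|S|)_+\}.
\]
These functions are Lipschitz and constant on $\{|S|\ge4k\}$. They equal $|S|$ and $U(S)$ when $|S|\le2k$. Put $\rho_k=\rho(4k,7x)$, so that $1\le\rho_k\le7k\,\eta(k,x)$.

Let $\mathcal{E}_x$ be the set of responses for which the conclusion of Lemma \ref{lem:grid} holds and, for all $i$ and $k$, both $R_k\{\hA(\lambda_i)\}$ and $U_k\{\hA(\lambda_i)\}$ are within $\rho_k$ of their means. By Lemmas \ref{lem:local} and \ref{lem:grid},
\[
P(\Y\notin\mathcal{E}_x)\le Ce^{-x}+4Npe^{-7x}\le Ce^{-x}.
\]

Fix $y\in\mathcal{E}_x$ and $\lambda$ in the $i$th interval. Let $S$ be the model selected at $(y,\lambda)$, and suppose that $k=|S|\in[1,K/8]$. If $2\rho_k+2>k$, the asserted bound exceeds one for large enough $C$. So assume $2\rho_k+2\le k$.

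The model at $(y,\lambda_i)$ differs from $S$ by at most one variable. Let $y'\in\mathcal{E}_x$. Comparing the values of $R_k$ shows that the model at $(y',\lambda_i)$ has size at most $k+1+2\rho_k\le2k\le K/4$. Thus $R_k$ and $U_k$ are untruncated at both $(y,\lambda_i)$ and $(y',\lambda_i)$. Also, the model $S'$ at $(y',\lambda)$ differs from the model at $(y',\lambda_i)$ by at most one variable. It follows that $\big||S'|-|S|\big|$ and $|U(S')-U(S)|$ are both at most $2\rho_k+2$. The identity
\[
k\{f(S')-f(S)\}=U(S')-U(S)-f(S')(|S'|-|S|)
\]
then gives $|f(S')-f(S)|\le8\rho_k/k$. Averaging over $y'$ with the law of $\Y$, we obtain
\[
|f(S)-p_n(\lambda)|\le8\rho_k/k+Ce^{-x}\le C\eta(k,x),
\]
because $e^{-x}\le1/p\le\rho_k/k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}

\begin{proof}
We run the Brownian motion in the coordinates $z$. In Lemma \ref{lem:grad}, let $z=c+\sigma Z$ and $y=\mu+T(z)$, where $T$ acts coordinatewise. The density $q$ of $y$ and its gradient have Gaussian decay. Moreover $-\nabla\log q=\Psi$, where
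\[
\Psi_i=\frac{Z_i}{\sigma T_i'(z_i)}+\frac{T_i''(z_i)}{T_i'(z_i)^2}.
\]
Put $H=\diag\{T_i'(z_i)\}$. The chain rule gives $\nabla u_\sigma(c)=\lim_{\tau\to0}E\{H\nabla F_\tau(y)\}$. We proceed as in Lemma \ref{lem:grad}, integrating $Hq$ by parts in place of $q$. The derivative of $H$ in the direction $v_j$ is $\diag(T_i''v_{ji}/T_i')$. With $g(b)=(1-b/\sigma)_+$, we obtain $\nabla u_\sigma(c)=EW$, where
\[
W=H\sum_{j\in\hA}D_jF\,w_ja_j-\diag(T_i''/T_i')\sum_{j\in\hA}D_jF\,g(b_j)\,(v_j\circ a_j).
\]
Here $w_j=g(b_j)v_j^\T\Psi-g'(b_j)$, and $\circ$ is the entrywise product.

The vector $\sum_j\alpha_j(v_j\circ a_j)$ is the diagonal of $V\diag(\alpha_j)(V^\T V)^{-1}V^\T$. The squared Frobenius norm of this matrix is at most $\sum_j\alpha_j^2/\phi(\hA)$. With \eqref{eq:dual}, this gives
\[
\|W\|^2\le\frac2{\phi(\hA)}\sum_{j\in\hA}(D_jF)^2\{L^2w_j^2+L^4\one(b_j<\sigma)\}.
\]
Now take $c=B_t$ and $z=B_1$. Given $z$, the vector $\Psi$ has covariance at most $L^2\sigma^{-2}I_n$, and its $i$th coordinate has mean $z_i/T_i'+T_i''/T_i'^2=\psi_i(\epsilon_i)$. Therefore
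\[
E(w_j^2\mid z)\le\sigma^{-2}\one(b_j<\sigma)(2+L^2+2\sigma^2\xi_j^2).
\]
Identity \eqref{eq:ibp} holds with $\Psi$ in place of $Z/\sigma$. The rest of the proof of Theorem \ref{thm:main} now applies, with constants depending on $L$.

Suppose next that each $\psi_i$ is $L$-Lipschitz. Normality was used in only two further places. In Lemma \ref{lem:local}, $\xi_j$ is now a centered $L^2$-Lipschitz function of $z$, so $E\exp\{\xi_j^2/(4L^4)\}\le\sqrt2$. The variable $\Gamma=\max_{|S|\le K}(\sum_{j\in S}\xi_j^2)^{1/2}$ is $L^2\sqrt{\kappa_K}$-Lipschitz in $z$, and we apply the transportation inequality to $z$. In Lemma \ref{lem:grid}, the conditional density $q_0$ of $\Y$ on a plane has an $L$-Lipschitz logarithmic gradient. Thus
\[
q_0(y+u)\ge q_0(y)\exp\{u^\T\nabla\log q_0(y)-L\|u\|^2/2\},
\]
and integrating over $u$ shows that $q_0\le L/(2\pi)$. Both lemmas therefore hold with constants depending on $L$, and so do Theorems \ref{thm:tail} and \ref{thm:path}.
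\end{proof}

\subsection{Proof of Theorem \ref{thm:pseudo}}

\begin{proof}
Since $\|\Y-O_A\X b\|=\|O_A^\T\Y-\X b\|$, the model $\hA^{\mathrm{new}}(\lambda)$ is the one selected from the original design at response $O_{\hA_0}^\T\Y$. Put $x'=4\{x+m\log(ep)+d^2\}$, and let $\mathcal{E}=\mathcal{E}_{x'}$ be the nonrandom set of responses constructed in the proof of Theorem \ref{thm:path}.

Write $\Pr_\zeta$ for probability when $\Y\sim\mathrm{Normal}(\zeta,I_n)$. The Cauchy--Schwarz inequality gives, for every event $\mathcal{G}$,
\[
\textstyle\Pr_\zeta(\mathcal{G})\le\exp(\|\zeta-\zeta'\|^2/2)\,\Pr_{\zeta'}(\mathcal{G})^{1/2}.
\]
Fix $A$ with $\|(I-P_A)\mu\|\le d$. Under $\Pr_{P_A\mu}$, the vectors $O_A^\T\Y$ and $\Y$ have the same law. Two applications of the last inequality give
\[
\textstyle\Pr_\mu(O_A^\T\Y\notin\mathcal{E})\le e^{d^2/2}\Pr_{P_A\mu}(\Y\notin\mathcal{E})^{1/2}
\le e^{3d^2/4}\Pr_\mu(\Y\notin\mathcal{E})^{1/4}\le Ce^{-x}(ep)^{-m}.
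\]
At most $(ep)^m$ sets $A$ satisfy $|A\mathbin{\triangle}A_0|\le m$. By a union bound, the probability that $\mathcal{S}_{m,d}$ occurs and $O_{\hA_0}^\T\Y\notin\mathcal{E}$ is at most $Ce^{-x}$, whatever the dependence of $\hA_0$ on $\Y$.

Suppose that $\mathcal{S}_{m,d}$ occurs and $O_{\hA_0}^\T\Y\in\mathcal{E}$. For every $\lambda$ in the stated range, the proof of Theorem \ref{thm:path} gives
\[
|f\{\hA^{\mathrm{new}}(\lambda)\}-p_n(\lambda)|\le C\eta(k,x')\le4C\eta(k,x'/4).
\]
Replacing $A_0$ by $\hA_0$ changes the numerator of $f\{\hA^{\mathrm{new}}(\lambda)\}$ by at most $m$. Hence $|\widehat p_n(\lambda)-f\{\hA^{\mathrm{new}}(\lambda)\}|\le m/k$, which completes the proof.
\end{proof}

\end{document}
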